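\documentclass{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,algorithm,algpseudocode,hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{corollary}{Corollary}[section]
\theoremstyle{definition}
\newtheorem{assumption}{Assumption}[section]
\newtheorem{definition}{Definition}[section]
\newtheorem{remark}{Remark}[section]

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Ac}{\mathcal{A}}
\newcommand{\Zc}{\mathcal{Z}}
\newcommand{\Pc}{\mathcal{P}}
\newcommand{\Oc}{\mathcal{O}}
\newcommand{\eps}{\varepsilon}
\newcommand{\norm}[1]{\Vert #1\Vert}
\newcommand{\ip}[1]{\langle #1\rangle}

\title{Hybrid Gradient Estimators and a Near-Tight Reduction of\\
Stochastic Nonconvex Optimization to Mean Estimation}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
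A hybrid gradient estimator combines several sources of gradient information, each with its own cost, bias and noise.
We determine, up to logarithmic factors in cost and accuracy, the cost of finding an $\eps$-stationary point from such sources.
The objective is $L$-smooth with initial gap $\Delta$, the dimension is unrestricted, and $\eps^2\lesssim L\Delta$.
The sources may obey any conditions on one-point errors and two-point error differences that are monotone in the distance, stable under linear contractions and independent averages, and permit some noise with a density.
If $m(r,\eps)$ is the cost of estimating a single vector under the errors permitted at distance $r$, the complexity is $\sup_{r\ge\eps/L}(1+\frac{\Delta}{\eps r})\,m(r,\eps)$, and a single-loop hybrid method attains it.
For a fixed number of sources with separate bias and variance bounds, the logarithms disappear.
We deduce the optimal trade-off between the two sample streams of hybrid SARAH-SGD, and near-optimal rates for multilevel biased oracles and for finite sums with unequal smoothness constants.
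\end{abstract}

\section{Introduction}
We study the nonconvex problem
\begin{equation}\label{eq:prob}
\min_{x\in\R^d} f(x),
\end{equation}
where $\nabla f$ is available only through a finite set $\Ac$ of \emph{sources}.
A call to source $a$ costs $c_a\ge1$.
The caller names two points $x,x'$, a fresh sample $\xi$ is drawn, and the matrices $G_a(x;\xi),G_a(x';\xi)\in\R^{d\times k_a}$ are returned.
Each column is an estimate of the gradient.
Usually $k_a=1$; several columns describe coupled estimates, such as two discretizations of one simulation.
The \emph{error} of the source is $E_a(x):=G_a(x;\xi)-\nabla f(x)\mathbf 1^\top$.

\paragraph{Goals and assumptions:}
The hybrid estimator of Tran-Dinh, Pham, Phan and Nguyen \cite{hybrid} is
\begin{equation}\label{eq:source}
v_t=\beta v_{t-1}+\beta\big(\nabla f(x_t;\xi_t)-\nabla f(x_{t-1};\xi_t)\big)+(1-\beta)\nabla f(x_t;\zeta_t).
\end{equation}
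It draws two independent streams of samples.
Its analysis needs average smoothness only for $\xi_t$ and bounded variance only for $\zeta_t$ and the initial batch.
The streams could therefore come from different sources at different prices.
The authors of \cite{hybrid} propose extending the construction to other estimators.
This raises a general question: \emph{given a collection of biased and unbiased sources, what is the best way to combine them, and can any other kind of algorithm do better?}

To pose the question, we leave the error assumptions unspecified.
An \emph{error law} in dimension $d$ is a tuple $Z=(Z_a)_{a\in\Ac}$, where $Z_a$ is the law of a random $d\times k_a$ matrix.
Linear maps and independent sums act on error laws source by source.
A \emph{model} gives, for each $r\in(0,\infty]$, a set $\Zc_r$ of error laws of all dimensions.

\begin{assumption}\label{as:instance}
The objective and the sources satisfy the following conditions.
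\begin{itemize}
\item[(a)] (\textbf{Smoothness and initial gap}) $\nabla f$ is $L$-Lipschitz and $f(0)-\inf f\le\Delta$.
\item[(b)] (\textbf{Errors at one point}) $(E_a(x))_{a\in\Ac}\in\Zc_\infty$ for all $x$.
\item[(c)] (\textbf{Errors of differences}) $\big(\frac12(E_a(x)-E_a(x'))\big)_{a\in\Ac}\in\Zc_{\norm{x-x'}/2}$ for all $x\neq x'$.
\end{itemize}
\end{assumption}

\begin{assumption}\label{as:model}
The model has the following properties.
\begin{itemize}
\item[(a)] (\textbf{Monotonicity}) $0\in\Zc_r\subseteq\Zc_{r'}$ for $r\le r'$.
\item[(b)] (\textbf{Contractions}) If $Z\in\Zc_r$ and $M$ is a linear map between Euclidean spaces with $\norm M\le\lambda$, where $0<\lambda\le1$, then $MZ\in\Zc_{\lambda r}$.
\item[(c)] (\textbf{Averages}) An average of finitely many independent members of $\Zc_r$ belongs to $\Zc_r$.
\end{itemize}
\end{assumption}

We call a model \emph{nondegenerate} if every $\Zc_r$ contains, in every dimension, an error law whose components have Lebesgue densities.
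This noise may be arbitrarily small.
Nondegeneracy is used only in Lemma~\ref{le:prior} and Theorem~\ref{th:main}(b).

For example, let $\Zc_r$ consist of the centered laws with standard deviation at most $\min\{\sigma,Lr\}$.
This gives the usual assumptions of bounded variance and average smoothness, up to a constant in $L$.
Bounds on biases, on $p$-th moments with $p\ge1$, and on differences between coupled columns also fit, as do homogeneous linear relations between the biases of different sources.

Let $N(\eps)$ be the least budget with which, in every dimension, some randomized algorithm returns $\widetilde x$ with $\E\norm{\nabla f(\widetilde x)}\le\eps$ whenever Assumption~\ref{as:instance} holds.
The algorithm knows the model, $L$ and $\Delta$, and only calls are charged.
We use the first moment because a model need not have second moments.
Our lower bounds also apply to the stronger requirement $\E\norm{\nabla f(\widetilde x)}^2\le\eps^2$.

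\paragraph{Key idea:}
Descent at slope $\eps$ can continue for a length $\Delta/\eps$, which contains $\Delta/(\eps r)$ pieces of length $r$.
Learning how the gradient changes across one piece is a mean estimation problem with errors in $\Zc_r$.
Let $m(r,\eps)$ be its cost, defined precisely in Section~\ref{sec:est}, and put
\begin{equation}\label{eq:Phi}
\Phi(\eps):=\sup_{\eps/L\le r\le\infty}\Big(1+\frac{\Delta}{\eps r}\Big)\,m(r,\eps).
\end{equation}
A hybrid estimator can use the best sources separately at each scale $r$, and so pays about $\Phi(\eps)$.
Conversely, we turn an arbitrary hard estimation problem at scale $r$ into a smooth objective that forces every algorithm to solve about $\Delta/(\eps r)$ independent copies of it.

\paragraph{Related work:}
Recursive gradient estimators originate with SARAH \cite{sarah}.
For one unbiased, average-smooth source, the rate $\eps^{-3}$ was obtained, sometimes up to logarithms, in \cite{storm,spider,hybrid,snvrg}.
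Arjevani et al.\ \cite{lower} proved it optimal, along with the rate $\eps^{-4}$ under bounded variance alone, using the chains of Carmon et al.\ \cite{carmon}.
Later lower bounds were each built for a particular model: noisy higher derivatives \cite{second}, biased derivatives \cite{shyam}, heavy tails \cite{heavy}, and individually smooth finite sums \cite{peng}.
The construction of Peng, Tang and Jia \cite{peng} is the closest to ours.
It also makes each stage of a chain an estimation problem guarded by a smooth gate, but that problem is a specific table of biased signs.

Upper bounds with several sources are known for proxy objectives \cite{aux,proxy}, for multilevel biased oracles \cite{hu}, and for importance sampling in finite sums \cite{tyurin}.
We do not know of an earlier characterization for general mixtures of sources.
The dyadic organization of our estimator is not new.
It follows nested variance reduction \cite{snvrg} and the difference estimators used for data streams \cite{wz}.

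\paragraph{Contribution:}
All results concern unrestricted dimension and $\eps^2\le cL\Delta$ for a small universal constant $c$.
\begin{itemize}
\item[(a)] In every nondegenerate model satisfying Assumption~\ref{as:model}, $N$ and $\Phi$ agree up to logarithmic factors in cost and accuracy (Theorem~\ref{th:main}).
Multiscale hybrid estimators are thus nearly optimal among all randomized algorithms in each of these models.
\item[(b)] For a fixed number of sources with separate bounds on the size and smoothness of bias and noise, we give an explicit formula that is tight up to constants in cost and accuracy (Theorem~\ref{th:separate}).
\item[(c)] We solve three examples in Section~\ref{sec:examples}.
The two streams of \eqref{eq:source} obey a product law.
For multilevel oracles, smoothness of the bias saves a factor of up to $1/\eps$.
For finite sums, the importance sampling bound can be improved by a factor of up to $\sqrt n$, ignoring logarithms.
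\end{itemize}
The main step is the lower bound.
It treats the estimation problem as a black box, so a new model does not need a new hard function.

\paragraph{Paper organization:}
Section~\ref{sec:est} defines the estimation problem and the estimator.
Section~\ref{sec:alg} presents the algorithm and the complexity bounds, and Section~\ref{sec:examples} applies them.
The appendices contain the proofs.

\paragraph{Notation:}
$\norm\cdot$ is the Euclidean or operator norm.
The variance of a random vector $X$ is $\E\norm{X-\E X}^2$, and its standard deviation is the square root of this quantity.
The letters $c,C,C_0,C_1,\ldots$ denote positive universal constants unless stated otherwise, and $c,C$ may change between uses.
A tilde on $\Oc$ or $\Theta$ hides logarithms.
Assumptions~\ref{as:instance} and~\ref{as:model} and the condition $\eps^2\le cL\Delta$ hold throughout.

\section{Multiscale hybrid gradient estimators}\label{sec:est}
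An instance of \emph{mean estimation at scale $r$} is a pair $(\theta,Z)$ with $\theta\in\R^d$ and $Z\in\Zc_r$, both unknown.
At cost $c_a$, a procedure obtains an independent copy of $\theta\mathbf 1^\top+Z_a$.
It may randomize and choose sources adaptively.

\begin{definition}
$m(r,\alpha)\in[1,\infty]$ is the least budget with which, in every dimension, some procedure finds $\theta$ within distance $\alpha$ with probability at least $2/3$, whenever $\norm\theta\le10\alpha$ and $Z\in\Zc_r$.
\end{definition}

Observations can be scaled down by Assumption~\ref{as:model}(a)--(b), so $m(r,\cdot)$ and $\Phi$ are nonincreasing.
Set
\[
J:=\lceil\log_2(8L\Delta/\eps^2)\rceil,\qquad r_j:=2^j\eps/L\quad(0\le j<J),\qquad r_J:=\infty,
\]
and choose a procedure $\Pc_j$ for each scale $r_j$.
For $1\le t<2^J$, let $2^{j(t)}$ be the largest power of two dividing $t$, and let $t^-:=t-2^{j(t)}$.
The \textbf{multiscale hybrid estimator} is
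\begin{equation}\label{eq:est}
v_0:=\Pc_J\big[G(x_0)\big],\qquad
v_t:=v_{t^-}+2\,\Pc_{j(t)}\big[\tfrac12\big(G(x_t)-G(x_{t^-})\big)\big].
\end{equation}
The brackets show how each observation requested by the procedure is formed from a fresh call.
In the setting of \eqref{eq:source}, short scales use the stream $\xi$ and long scales use the stream $\zeta$.

\begin{lemma}\label{le:error}
Let $x_0=0$ and $\norm{x_{t+1}-x_t}\le\eps/(2L)$, with $x_t$ chosen before the calls for $v_t$.
If $\Pc_j$ costs at most $m_j$, then computing all the $v_t$ costs at most
\begin{equation}\label{eq:cost}
m_J+\sum_{j<J}\frac{8\Delta}{\eps r_j}\,m_j .
\end{equation}
If $\Pc_j$ has expected error at most $\eps_j$ at scale $r_j$ whenever $\norm\theta\le2^j\eps$, then $\E\norm{v_t-\nabla f(x_t)}\le2\sum_{j=0}^J\eps_j$.
\end{lemma}

The next lemma supplies such procedures.

\begin{lemma}\label{le:boost}
Let $m(r,\alpha)<\infty$ and $R\ge10\alpha$.
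Some procedure of cost at most $C\log^2(R/\alpha)\,m(r,\alpha)$ has expected error at most $11\alpha$ at scale $r$ whenever $\norm\theta\le R$.
\end{lemma}

For the converse we need instances that resist many guesses, because an optimization algorithm can try two points with every call.

\begin{definition}\label{def:hard}
A probability distribution on instances at scale $r$ is an \emph{$(\alpha,b)$-hard prior} if $\norm\theta\le60\alpha$ almost surely and the following holds.
For every procedure of cost at most $b$ that outputs at most $2b+2$ vectors, with probability at least $1/10$ all these vectors are at distance greater than $\alpha$ from $\theta$.
\end{definition}

\begin{lemma}\label{le:prior}
Let the model be nondegenerate and let $m(r,\alpha)>b$.
For every integer $k\ge64\log(6b+6)$, there is an $\big(\alpha/(12\sqrt k),\,b\big)$-hard prior at scale $r$.
\end{lemma}

\section{The hybrid algorithm and its near-optimality}\label{sec:alg}

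\subsection{The algorithm framework}
Algorithm~\ref{alg} combines \eqref{eq:est} with normalized steps.
It has one loop and runs one estimation procedure per iteration.

\begin{algorithm}[ht]
\caption{(Multiscale hybrid gradient descent)}\label{alg}
\begin{algorithmic}[1]
\State \textbf{Initialization:} Choose $\eps$ and procedures $\Pc_0,\ldots,\Pc_J$. Set $x_0:=0$.
\For{$t=0,\ldots,2^J-1$}
\State Compute $v_t$ by \eqref{eq:est}.
\State Set $x_{t+1}:=x_t-\frac{\eps}{2L}\,v_t/\norm{v_t}$, with $0/0:=0$.
\EndFor
\State Return $\widetilde x$ drawn uniformly from $x_0,\ldots,x_{2^J-1}$.
\end{algorithmic}
\end{algorithm}

\subsection{Convergence analysis}
\begin{theorem}\label{th:upper}
Algorithm~\ref{alg} satisfies
\begin{equation}\label{eq:descent}
\E\norm{\nabla f(\widetilde x)}\le\frac\eps2+2\max_t\E\norm{v_t-\nabla f(x_t)}.
\end{equation}
In particular, if $\sum_j\eps_j\le\eps/8$ in Lemma~\ref{le:error}, then $N(\eps)$ is at most \eqref{eq:cost}.
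\end{theorem}

\subsection{A lower bound for all algorithms}
\begin{theorem}\label{th:lower}
There are universal constants $c,C_0$ with the following property.
If a $(C_0\eps,b)$-hard prior exists at a scale $r\in[\eps/L,\infty]$, then
\[
N(\eps)\ge c\Big(1+\frac{\Delta}{\eps r}\Big)b .
\]
This remains true if every column of every $G_a(\cdot;\xi)$ is required to be a Lipschitz continuous gradient field.
\end{theorem}

Combining the two theorems with the lemmas of Section~\ref{sec:est} gives the main result.

\begin{theorem}\label{th:main}
Let the model satisfy Assumption~\ref{as:model}, let $\eps^2\le cL\Delta$, and let $\Phi$ be given by \eqref{eq:Phi}.
\begin{itemize}
\item[(a)] $N(\eps)\le CJ^3\,\Phi\big(\eps/(CJ)\big)$, and Algorithm~\ref{alg} achieves this bound.
\item[(b)] If the model is nondegenerate and $N(\eps)<\infty$, then $N(\eps)\ge c\,\Phi\big(C\eps\sqrt{\log(N(\eps)+2)}\big)$.
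\end{itemize}
The constants do not depend on the model, the costs, or the number of sources.
\end{theorem}

If halving the argument of $\Phi$ increases it by at most a fixed factor, the theorem reads $N(\eps)=\widetilde\Theta(\Phi(\eps))$.
For biased sources the change of accuracy matters, since $\Phi$ may be infinite below a threshold.

\subsection{Sources with separate bias and variance bounds}
Suppose there are $M$ sources, each with one column and integrable errors.
Source $a$ has four parameters in $[0,\infty]$.
Its bias $\E E_a(x)$ has norm at most $B_a$ and is $\delta_a$-Lipschitz in $x$.
The standard deviation of $E_a(x)$ is at most $\sigma_a$, and that of $E_a(x)-E_a(x')$ is at most $L_a\norm{x-x'}$.
Put
\[
B_a(r):=\min\{B_a,\delta_ar\},\qquad \sigma_a(r):=\min\{\sigma_a,L_ar\},
\]
with $B_a(\infty):=B_a$ and $\sigma_a(\infty):=\sigma_a$.
These conditions are Assumption~\ref{as:instance}(b)--(c) for the sets $\Zc_r$ in which $Z_a$ has bias at most $B_a(r)$ and standard deviation at most $\sigma_a(r)$.
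With $\min\emptyset:=\infty$, define
\[
\mu(r,\eps):=\min_{a:\,B_a(r)\le\eps}c_a\Big(1+\frac{\sigma_a(r)^2}{\eps^2}\Big),\qquad
\Psi(\eps):=\sup_{\eps/L\le r\le\infty}\Big(1+\frac{\Delta}{\eps r}\Big)\mu(r,\eps).
\]

\begin{theorem}\label{th:separate}
In this model, $c\,\Psi(C\eps)\le N(\eps)\le CM\,\Psi\big(\eps/(CM)\big)$.
The upper bound is achieved by Algorithm~\ref{alg} with sample means as procedures.
\end{theorem}

For one unbiased source with $\sigma_a=\sigma\ge\eps$, the choices $L_a=\infty$ and $L_a=L$ recover the rates $L\Delta\sigma^2\eps^{-4}$ and $L\Delta\sigma\eps^{-3}+\sigma^2\eps^{-2}$ of \cite{lower}.
A source with a large but slowly varying bias is useful only up to the scale $\eps/\delta_a$, and other sources must cover the longer scales.

\section{Examples}\label{sec:examples}

\subsection{The two streams of hybrid SARAH-SGD}
Consider two unbiased sources.
Source $u$ has variance at most $\sigma^2$ and no smoothness assumption on its noise.
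Source $s$ has $L_s=L$ and no variance bound.
Write $T:=L\Delta/\eps^2$ and $V:=\sigma^2/\eps^2$.

\begin{corollary}\label{co:product}
Let $V\ge1$ and $T\ge C$.
Among algorithms that call $s$ at most $N_s$ times and guarantee $\E\norm{\nabla f(\widetilde x)}\le\eps$, the least number of calls to $u$ is
\[
N_u=\Theta\Big(V+\frac{VT^2}{T+N_s}\Big).
\]
In particular, $N_uN_s=\Theta(L^2\Delta^2\sigma^2\eps^{-6})$ for $T\le N_s\le T^2$.
\end{corollary}

The rate $\eps^{-3}$ is the balanced point of this curve.
At one end, $\Oc(T)$ gradient differences give no improvement over SGD.
At the other, the whole optimization uses no more samples of $u$, up to a constant, than estimating a single gradient.

\begin{remark}
The estimator \eqref{eq:source} lies on this curve.
Use it with the steps of Algorithm~\ref{alg}, batch sizes $b_s,b_u\ge1$, an initial batch of size $\lceil V\rceil$, and $1-\beta=1/b_s$.
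The variance recursion of \cite[Lemma~2.1]{hybrid} bounds its mean squared error by $2\eps^2+\sigma^2/(b_ub_s)$.
Hence $b_ub_s\asymp V$ gives accuracy $\Oc(\eps)$ in $\Oc(T)$ steps.
\end{remark}

\subsection{Multilevel biased oracles}
Let $L=\Delta=1$, and fix $0\le\nu\le2$ and $\gamma>\nu$.
There are levels $\ell=0,\ldots,\ell_{\max}$ with $2^{-\ell_{\max}}\le\eps^2$.
Level $\ell$ is a vector field $\nabla f+b_\ell$ with $\norm{b_\ell(x)}\le2^{-\ell}$.
Source $\ell$ costs $2^{\gamma\ell}$ and returns unbiased estimates of levels $\ell$ and $\ell-1$ (only of level $0$ if $\ell=0$).
Each estimate has variance at most $1$, and their difference has variance at most $2^{-\nu\ell}$.
This is the type of oracle studied in \cite{hu}.
Put $\kappa:=\gamma-\nu$.

\begin{corollary}\label{co:ladder}
As $\eps\to0$, the following hold, with constants depending on $\gamma$ and $\nu$.
\begin{itemize}
\item[(a)] $N(\eps)=\widetilde\Theta(\eps^{-4-\kappa})$.
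\item[(b)] If each $b_\ell$ is also $2^{-\ell}$-Lipschitz, then $N(\eps)=\widetilde\Theta\big(\eps^{-\max\{4,\,3+\kappa\}}\big)$.
\item[(c)] In case (b), let $\gamma=1$ and let source $\ell$ return only its estimate of level $\ell$.
Then $N(\eps)=\widetilde\Theta(\eps^{-4})$, but an algorithm restricted to a prescribed set of $M$ sources needs $\Omega(\eps^{-4-1/M})$.
\end{itemize}
\end{corollary}

Part (a) shows that SGD with multilevel Monte Carlo gradients \cite{hu} has the optimal exponent.
By (b), smooth bias costs only logarithms when $\kappa\le1$, although nothing is assumed about the smoothness of the noise.
By (c), hybrids of any bounded number of sources can be polynomially suboptimal.

\subsection{Finite sums with unequal smoothness}
Let $f=\frac1n\sum_{i=1}^nf_i$, where $f_i$ is $L_i$-smooth and $L_1\ge\cdots\ge L_n>0$.
The gradient of any chosen component costs one unit.
Put
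\[
\bar L:=\frac1n\sum_iL_i,\qquad \Lambda:=\frac1n\max_{k\le n}k^{3/2}L_k .
\]

\begin{corollary}\label{co:sum}
For every such sequence $(L_i)$ and $\eps^2\le c\bar L\Delta$,
\[
c\Big(n+\frac{\Lambda\Delta}{\eps^2}\Big)\le N(\eps)\le n+C\,\frac{\Lambda\Delta}{\eps^2}\log^2\frac{\bar L\Delta}{\eps^2}.
\]
\end{corollary}

For equal $L_i$, the lower bound is the one proved in \cite{peng}.
Importance sampling gives $\Oc(n+\sqrt n\,\bar L\Delta\eps^{-2})$ \cite{tyurin}.
We always have $\Lambda\le\sqrt n\,\bar L$, and for $L_k\propto k^{-3/2}$ the ratio is of order $\sqrt n$.

\section{Conclusion}
For the models considered here, the complexity of finding a stationary point is determined, up to logarithms, by mean estimation at the hardest scale.
A hybrid estimator that assigns sources to scales attains it.
The general theorem counts only oracle cost, although the procedures in all our examples are weighted sample means.
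It does not cover fixed dimension, higher-order smoothness, noise that grows with the gradient, or exact function values.
We have not determined the exact logarithmic factors in Theorem~\ref{th:main}.

\appendix
\section{Appendix: Properties of the estimation problem}

\subsection{The proof of Lemma~\ref{le:error}: Error and cost of the estimator}
Level $j<J$ is used $2^{J-1-j}\le8\Delta/(\eps r_j)$ times, and level $J$ is used once.
This gives \eqref{eq:cost}.

Let $j=j(t)$ and condition on the past.
The points $x_t,x_{t^-}$ are then fixed and at distance at most $r_j/2$.
So $\Pc_j$ receives an instance at scale $r_j$ with $\theta=\frac12(\nabla f(x_t)-\nabla f(x_{t^-}))$ and $\norm\theta\le2^j\eps$.
Likewise, $\Pc_J$ receives an instance with $\norm\theta=\norm{\nabla f(0)}\le\sqrt{2L\Delta}\le2^J\eps$.
The chain $t,t^-,(t^-)^-,\ldots,0$ removes the lowest binary digit at each link, so its levels strictly increase.
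The triangle inequality along this chain proves the error bound.
\hfill$\square$

\subsection{The proof of Lemma~\ref{le:boost}: Successive localization}
Suppose we know $y$ and $R'\ge10\alpha$ with $\norm{\theta-y}\le R'$.
Subtract $y$ from each observed column and multiply by $10\alpha/R'\le1$.
The error law remains in $\Zc_r$.
At cost $m(r,\alpha)$ we therefore find $\theta$ within $R'/10$ with probability at least $2/3$.

We apply the median device of \cite{ny}.
Repeat this $k$ times and select an estimate that is within $R'/5$ of more than half of the estimates, or any estimate if there is none.
By Hoeffding's inequality, with probability at least $1-e^{-k/18}$ more than half are within $R'/10$ of $\theta$.
The selected estimate is then within $3R'/10$ of $\theta$.

Start with $y=0$ and $R'=R$, and replace $R'$ by $\max\{3R'/10,10\alpha\}$ after each round.
After $n\le C\log(R/\alpha)$ rounds we reach $R'=10\alpha$.
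Take $k\le C\log(R/\alpha)$ with $ne^{-k/18}\le\alpha/(2R)$, and project the result onto the ball of radius $R$.
The expected error is at most $10\alpha+\alpha$.
\hfill$\square$

\subsection{The proof of Lemma~\ref{le:prior}: Existence of hard priors}
\paragraph{Step 1: A prior that resists one guess.}
This is a minimax argument of classical type \cite{wald}.
Fix a dimension in which no procedure of cost $b$ meets the definition of $m(r,\alpha)$, and let $W\in\Zc_r$ have densities.
Consider the instances
\[
\big(\theta/2,\;(Z+W)/2\big),\qquad \norm\theta\le10\alpha,\quad Z\in\Zc_r,
\]
with $W$ independent of $Z$.
They are instances at scale $r$, and their observations have densities.
No procedure of cost $b$ solves all of them to accuracy $\alpha/2$ with probability at least $2/3$.
Otherwise we could solve the original problem by adding $W$, halving the data, and doubling the answer.

Restrict the outputs to a finite $(\alpha/4)$-net of the ball of radius $5\alpha$.
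An \emph{action} is an output or a call that fits in the remaining budget.
Describe a procedure by the probabilities $\pi_{a_1,\ldots,a_j,o}(w_1,\ldots,w_j)$ that it calls $a_1,\ldots,a_j$ and then takes action $o$ when fed the observations $w_1,\ldots,w_j$.
These finitely many nonnegative functions satisfy
\[
\sum_o\pi_o=1,\qquad
\sum_o\pi_{a_1,\ldots,a_j,o}(w_1,\ldots,w_j)=\pi_{a_1,\ldots,a_j}(w_1,\ldots,w_{j-1}).
\]
Conversely, any nonnegative functions satisfying these identities almost everywhere define a procedure through their ratios.
They form a convex, weak-$*$ compact subset of a finite product of $L^\infty$ spaces.

Since the observations have densities, the success probability on each instance is affine and weak-$*$ continuous in $\pi$.
By compactness, there is a finite set of instances on which no procedure has all success probabilities at least $2/3$.
The attainable vectors of success probabilities form a compact convex set that misses the orthant $\{p:p_i\ge2/3\text{ for all }i\}$.
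A strictly separating hyperplane has a nonnegative normal.
After normalization it gives a finitely supported prior $\Pi$ under which every such procedure succeeds with probability less than $2/3$.

An arbitrary output can be projected onto the ball and rounded to the net.
Thus, under $\Pi$, the target has norm at most $5\alpha$, and every procedure of cost $b$ finds it within $\alpha/4$ with probability less than $2/3$.

\paragraph{Step 2: Many guesses.}
Draw $(\theta^i,Z^i)$, $i=1,\ldots,k$, independently from $\Pi$, and stack them:
\[
\theta:=\tfrac1k(\theta^1;\ldots;\theta^k),\qquad Z:=\tfrac1k(Z^1;\ldots;Z^k),
\]
with independent noise in different blocks.
Then $\norm\theta\le5\alpha/\sqrt k=60\cdot\alpha/(12\sqrt k)$.
Also $Z\in\Zc_r$, because it is an average of isometric images of the $Z^i$.

Run any procedure of cost $b$.
The likelihood of its transcript factors over the blocks, even when sources are chosen adaptively.
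Hence the $\theta^i$ are independent given the transcript and the internal randomness.
Let $p_i$ be the largest posterior probability that $\theta^i$ lies in a closed ball of radius $\alpha/4$.
A procedure for $\Pi$ can simulate the other blocks and output the center of this ball, so $\E p_i\le2/3$.
By Markov's inequality, $\frac1k\sum_ip_i\le4/5$ with probability at least $1/6$.

On that event, consider a guess $\frac1k(y^1;\ldots;y^k)$.
The number of blocks with $\norm{y^i-\theta^i}>\alpha/4$ is a sum of conditionally independent indicators with mean at least $k/5$.
By Hoeffding's inequality, it exceeds $k/9$ except with probability $e^{-2k(4/45)^2}\le e^{-k/64}$.
When it does, the guess is at distance greater than $\alpha/(12\sqrt k)$ from $\theta$.
Since $(2b+2)e^{-k/64}\le1/3$, all guesses miss with probability at least $\frac16\cdot\frac23>\frac1{10}$.
\hfill$\square$

\section{Appendix: Complexity analysis for general models}

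\subsection{The proof of Theorem~\ref{th:upper}: Normalized descent}
We use the standard estimate for normalized steps \cite{nigt}.
For all $g,v$ we have $\ip{g,v/\norm v}\ge\norm g-2\norm{v-g}$.
With $h=\eps/(2L)$, smoothness gives
\[
f(x_{t+1})\le f(x_t)-h\norm{\nabla f(x_t)}+2h\norm{v_t-\nabla f(x_t)}+Lh^2/2 .
\]
Sum over $t$, take expectations, and divide by $h2^J\ge4\Delta/\eps$.
This proves \eqref{eq:descent}.
The second claim follows from Lemma~\ref{le:error}.
\hfill$\square$

\subsection{A chain of estimation problems}
Fix a nondecreasing $C^\infty$ function $\psi$ that equals $0$ on $(-\infty,0]$ and $1$ on $[1,\infty)$, with $\psi'\le2$.
Define
\[
\chi(q):=\int_0^q\psi(|t|-1)\psi(4-t)\,dt,\qquad
\varphi(q):=\int_{-\infty}^q\psi(3-|t|)\,dt,\qquad
\Gamma(w):=\psi(15-\norm w).
\]
These functions have the following properties.
\begin{itemize}
\item $\chi\le3$ and $0\le\chi'\le1$. Moreover, $\chi=0$ on $[-1,1]$, and $\chi'=1$ on $(-\infty,-2]\cup[2,3]$.
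\item $0\le\varphi\le6$, and $\varphi'=1$ on $[-2,2]$.
\item $\Gamma(w)=1$ for $\norm w\le14$, $\Gamma(w)=0$ for $\norm w\ge15$, and $\norm{\nabla\Gamma}\le2$.
\end{itemize}
As in \cite{carmon}, we use a soft projection and random directions to handle arbitrary queries.
Let
\[
\rho_R(z):=\frac{Rz}{\norm z}\int_0^{\norm z/R}\psi(2-t)\,dt,\qquad\rho_R(0):=0.
\]
This map is the identity for $\norm z\le R$.
In every dimension, $\norm{\rho_R}\le2R$, $\norm{D\rho_R}\le1$ and $\norm{D^2\rho_R}\le C/R$.

Fix a number of stages $S\ge1$ and vectors $\theta_1,\ldots,\theta_S\in\R^d$ of norm at most $900$.
For $q\in\R^S$, define switches $s_k:=\psi(q_k-2)$, and put $s=(s_1,\ldots,s_S)$ and $s_{S+1}:=0$.
Let $e^k\in\R^S$ consist of $k-1$ ones followed by zeros, and set
\[
I_k(q):=\psi\big(1-8\norm{s-e^k}^2\big).
\]
The $I_k$ have disjoint closed supports.
Their gradients and Hessians are universally bounded, because on the support of $I_k$ the function $\norm{s-e^k}^2$ has a bounded gradient and a bounded diagonal Hessian.
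Define
\begin{equation}\label{eq:H}
\begin{split}
H(q,y):={}&\frac12\norm y^2-K\sum_{k=1}^S\chi(q_k)-\sum_{k=1}^Ss_{k+1}\varphi(q_k)\\
&-\sum_{k=1}^SI_k(q)\Big[\ip{\theta_k,\rho_{1000}(y)}+\Gamma(y-\theta_k)\varphi(q_k)\Big].
\end{split}
\end{equation}
In state $e^k$, the variable $y$ is pulled toward $\theta_k$.
When it arrives, the gate $\Gamma$ pushes $q_k$ upward, which leads to the next state.

The partial derivatives in $q_k$ of the last two sums are universally bounded.
Choose the universal constant $K$ to exceed this bound by one.
Then $\norm{\nabla_qH}\le2K\sqrt S$ and
\begin{equation}\label{eq:self}
\partial_{q_k}H\le-1\quad\text{whenever }q_k\in(-\infty,-2]\cup[2,3].
\end{equation}
Let $u_k$ be a unit vector in the $k$-th block of $\R^{SD}$, and let $R:=36K\sqrt S$.
For $x=(z,y)\in\R^{SD}\times\R^d$, put
\[
q_k:=\ip{u_k,\rho_R(z)},\qquad F(x):=H(q,y)+\tfrac12(\norm z-R/2)_+^2 .
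\]
Finally, define matrices $M_k(x)$ by $M_k(x)w:=-\nabla_x\big[I_k(q)\ip{w,\rho_{1000}(y)}\big]$.

\begin{lemma}\label{le:chain}
There is a universal constant $C_1\ge1$ such that:
\begin{itemize}
\item[(a)] $\nabla F$ is $C_1$-Lipschitz, and $F(0)-\inf F\le C_1S$.
\item[(b)] Each $M_k$ is bounded by $C_1$ and is $C_1$-Lipschitz. At each point, at most one $M_k$ is nonzero.
\item[(c)] If $|q_S|<1$, then $\norm{\nabla F(x)}\ge1/2$.
\end{itemize}
\end{lemma}

\begin{proof}
The Hessians of the first two sums in \eqref{eq:H} are tridiagonal with bounded entries.
Near any point, the last sum has at most one nonzero term, and its factors are bounded together with their first two derivatives.
So $\norm{\nabla^2H}\le C$.
Composition with $\rho_R$ adds at most $2K\sqrt S\cdot C/R\le C$ to this bound.
The last term of $F$ is half the squared distance to a ball and is $1$-smooth.
Also $F(0)\le0$ and $F\ge-(3K+6)S-C$.
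This proves (a), and the same derivative bounds prove (b).

For (c), suppose that $|q_S|<1$ and $\norm{\nabla F(x)}<1/2$.
The $z$-gradient gives $(\norm z-R/2)_+\le2K\sqrt S+1/2\le R/12$.
Hence $\rho_R$ is the identity near $z$, and
\[
\ip{\nabla_zF,u_k}=\partial_{q_k}H+\tau q_k\quad\text{for some }\tau\in[0,1/6].
\]
It follows that $\partial_{q_k}H>-1$ whenever $q_k\le3$.
By \eqref{eq:self}, every $q_k$ lies in $(-2,2)\cup(3,\infty)$.
Thus $s\in\{0,1\}^S$, and $s$ and all $I_k$ are locally constant.
If $s_k=0$, then
\begin{equation}\label{eq:push}
-1<\partial_{q_k}H\le-s_{k+1}-I_k(q)\Gamma(y-\theta_k),
\end{equation}
so $s_{k+1}=0$.
Since $s_S=0$, we conclude that $s=e^k$ for some $k\le S$, and $I_k(q)=1$.
Now
\[
\nabla_yF=y-D\rho_{1000}(y)^\top\theta_k-\varphi(q_k)\nabla\Gamma(y-\theta_k).
\]
This first gives $\norm y\le900+12+1/2<1000$.
Therefore $D\rho_{1000}(y)$ is the identity, and $\norm{y-\theta_k}\le12.5$.
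Then $\Gamma(y-\theta_k)=1$, which contradicts \eqref{eq:push}.
\end{proof}

\subsection{The proof of Theorem~\ref{th:lower}: From estimation to optimization}
We may assume $b>0$.
Set $C_0:=1500C_1$, $\alpha:=C_0\eps$ and $S:=\lfloor\Delta/(2500C_1^2\eps r)\rfloor$.

\paragraph{The case $S=0$.}
Draw $(\vartheta,Z)$ from the hard prior.
Let $f(x)=\frac L2\norm x^2-\ip{\vartheta,x}$ and $G_a(x)=(Lx-\vartheta)\mathbf 1^\top-Z_a$.
The errors do not depend on $x$, and the gap is at most $(60\alpha)^2/(2L)\le\Delta$.
So Assumption~\ref{as:instance} holds.
A call amounts to one observation, and $\norm{\nabla f(\widetilde x)}=\norm{L\widetilde x-\vartheta}$.
An algorithm of cost at most $b$ therefore has $\E\norm{\nabla f(\widetilde x)}\ge\alpha/10>\eps$.
Since $\Delta/(\eps r)<2500C_1^2$, the theorem follows in this case.

From now on $S\ge1$.
It suffices to show that every algorithm with budget $N\le Sb/20$ fails.

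\paragraph{Step 1: The instance.}
Draw $(\vartheta_k,Z^k)$, $k\le S$, independently from the hard prior, and put $\theta_k:=15\vartheta_k/\alpha$.
Draw the $u_k$ independently and uniformly from the unit spheres of their blocks.
With $\ell:=50C_1r$, define
\[
f(x):=50\eps\ell\,F(x/\ell).
\]
By Lemma~\ref{le:chain}(a), $f$ has smoothness at most $\eps/r\le L$ and gap at most $\Delta$.

At each call to $a$, draw $Z_a^1,\ldots,Z^S_a$ independently.
Column $i$ of $G_a$ is the gradient of the function obtained from $f$ by one substitution.
In the inner products in \eqref{eq:H}, but not in the gates, replace $\theta_k$ by column $i$ of $\frac{15}\alpha(\vartheta_k\mathbf 1^\top+Z_a^k)$.
Since $50\eps\cdot15/\alpha=1/(2C_1)$, the error is
\[
E_a(x)=\sum_k\widehat M_k(x)Z_a^k,\qquad \widehat M_k(x):=\frac{M_k(x/\ell)}{2C_1}.
\]
By Lemma~\ref{le:chain}(b), at most one term is nonzero, $\norm{\widehat M_k(x)}\le1/2$, and
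\[
\norm{\widehat M_k(x)-\widehat M_k(x')}\le\min\big\{1,\norm{x-x'}/(2r)\big\}.
\]
Assumption~\ref{as:model}(a)--(b) gives $E(x)\in\Zc_\infty$.
It also shows that $E(x)-E(x')$ is a sum of two independent members of $\Zc_{\norm{x-x'}/2}$, possibly zero.
Half of this sum lies in the same set by Assumption~\ref{as:model}(c).
Thus every realization of the instance satisfies Assumption~\ref{as:instance}.

\paragraph{Step 2: The stages are passed in order.}
Write each point as $x/\ell=(z,y)$.
The run begins in stage $1$.
A call made in stage $k$ \emph{ends} the stage if one of its points has $\norm{y-\theta_k}\le15$, and stage $k+1$ starts after that call.
A point queried or returned during a stage $k\le S$ is \emph{premature} if $|q_l|\ge1$ for some $l\ge k$.

Consider a call in stage $k$ with no premature point.
Near its points, $\chi(q_l)=s_l=0$ for $l\ge k$, and $I_l=0$ for $l>k$.
Formula \eqref{eq:H} then shows two facts.
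\begin{itemize}
\item[(i)] The answer does not involve $u_l$, $\vartheta_l$ or $Z^l$ for any $l>k$.
\item[(ii)] If the call does not end the stage, the gate $\Gamma(y-\theta_k)$ vanishes near its points.
The answer then does not involve $u_k$, and it involves $(\vartheta_k,Z^k)$ only through the single observation $\vartheta_k\mathbf 1^\top+Z_a^k$.
\end{itemize}

Suppose the first premature point occurs in stage $k$ and has $|q_l|\ge1$, where $l\ge k$.
By (i) and (ii), all earlier answers are unchanged if $u_l$ is replaced by $0$.
So the same point occurs in that modified run, which is independent of $u_l$ and has at most $2N+1$ points.
For each of these points, Chebyshev's inequality bounds the probability of $|\ip{u_l,\rho_R(z)}|\ge1$ by $4R^2/D$.
The probability of a premature point is therefore at most $4S(2N+1)R^2/D$.
Choose $D$ so that this is at most $1/400$.

\paragraph{Step 3: The costs of the stages add.}
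Stop the run at the first premature point.
Call a stage \emph{quick} if it ends and its calls, other than the last, cost at most $b$ in total.

Condition on all $u_l$, on the instances of the stages before $k$, and on the history up to the start of stage $k$.
By (i), the pair $(\vartheta_k,Z^k)$ still has the law of the prior.
By (ii), an estimation procedure can simulate stage $k$ with one observation per call, by setting the $k$-th gate to zero.
Let it continue until the run stops or the next call would take its cost above $b$.
It outputs $\alpha y/15$ for all points named in the stage, including those of the last, unanswered call.
Since $c_a\ge1$, there are at most $2b+2$ such vectors.

The simulation is exact until the stage ends.
If the stage is quick, one of these vectors is therefore within $\alpha$ of $\vartheta_k$.
By Definition~\ref{def:hard}, each stage is quick with probability at most $9/10$.

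If all $S$ stages end within the budget $Sb/20$, at least $19S/20$ of them are quick.
By Markov's inequality, this has probability at most $18/19$.
Hence, with probability at least $1/19-1/400>1/20$, no point is premature and stage $S$ has not ended.
The output then has $|q_S|<1$, and Lemma~\ref{le:chain}(c) gives $\norm{\nabla f(\widetilde x)}\ge25\eps$.
So $\E\norm{\nabla f(\widetilde x)}>\eps$ for some realization of the instance.
\hfill$\square$

\subsection{The proof of Theorem~\ref{th:main}: The characterization}
(a) Let $\alpha:=\eps/(88(J+1))$, and assume $\Phi(\alpha)<\infty$.
Lemma~\ref{le:boost} with $R=2^J\eps$ gives procedures with $\eps_j=\eps/(8(J+1))$ and $m_j\le CJ^2m(r_j,\alpha)$.
Each of the $J+1$ terms in \eqref{eq:cost} is at most $CJ^2\Phi(\alpha)$.
Theorem~\ref{th:upper} completes the proof.

(b) Write $N=N(\eps)$.
We have $N\ge1$, since an algorithm without calls fails on one of the functions $\frac L2x^2\pm2\eps x$.
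Let $C_2:=2/c$, with $c$ from Theorem~\ref{th:lower}, and set
\[
k:=\lceil64\log(6C_2N+6)\rceil,\qquad\alpha:=12\sqrt k\,C_0\eps .
\]
Fix $r\ge\alpha/L$ and let $b:=C_2N/(1+\frac{\Delta}{\eps r})$.
If $m(r,\alpha)>b$, Lemma~\ref{le:prior} gives a $(C_0\eps,b)$-hard prior.
Theorem~\ref{th:lower} then yields $N\ge2N$, which is impossible.
Hence $(1+\frac\Delta{\alpha r})m(r,\alpha)\le C_2N$ for all such $r$, that is, $\Phi(\alpha)\le C_2N$.
\hfill$\square$

\section{Appendix: Complexity analysis for explicit models}
Several lower bounds use rare revelation of the signal, the device behind \cite{lower}.

\begin{lemma}\label{le:erase}
Let $\theta$ be uniform on the sphere of radius $2\alpha$ in $\R^d$.
Attach to it an error law in $\Zc_r$ under which an observation of source $a$ is nonzero with probability at most $c_a/(2b)$.
For large $d$, this is an $(\alpha,b)$-hard prior.
\end{lemma}

\begin{proof}
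Run the procedure on observations that are all zero.
Its output is then independent of $\theta$, and the true run differs from this one with probability at most $1/2$.
A vector $y$ within $\alpha$ of $\theta$ satisfies $|\ip{\theta,y/\norm y}|\ge\sqrt3\,\alpha$.
For a fixed $y$, this has probability at most $2/d$.
So some guess succeeds with probability at most $1/2+(4b+4)/d$.
\end{proof}

Below, $\theta^{[p]}$ denotes the random vector equal to $\theta/p$ with probability $p$ and to $0$ otherwise.
It has mean $\theta$ and variance $\norm\theta^2(1/p-1)$.

\subsection{The proof of Theorem~\ref{th:separate}: Separate bounds}
\paragraph{Lower bound.}
Let $\alpha=C_0\eps$, $r\ge2\alpha/L$ and $0<b<\mu(r,2\alpha)/2$.
A source with $B_a(r)>2\alpha$ returns $0$.
Any other source returns $\theta^{[p_a]}$ with $1/p_a=1+\sigma_a(r)^2/(4\alpha^2)$; if $\sigma_a(r)=\infty$, take $p_a>0$ sufficiently small.
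The errors lie in $\Zc_r$, and $p_a\le c_a/(2b)$.
Lemma~\ref{le:erase} and Theorem~\ref{th:lower} give $N(\eps)\ge c\Psi(2\alpha)$.

\paragraph{Upper bound.}
Run Algorithm~\ref{alg} with a parameter $\alpha\le\eps$ in place of $\eps$, and assume $\Psi:=\Psi(\alpha)<\infty$.
For $\Pc_J$, average $\lceil1+\sigma_a^2/\alpha^2\rceil$ observations of a source attaining $\mu(\infty,\alpha)$.
This costs at most $2\Psi$ and has expected error at most $2\alpha$.

For $j<J$, put $n_j^a:=\Psi\alpha r_j/(\Delta c_a)$.
By the definition of $\Psi$, every $j<J$ lies in one of the $2M$ sets
\[
\{j:B_a(r_j)\le\alpha,\ n_j^a\ge1+\sigma_a^2/\alpha^2\},\qquad
\{j:B_a(r_j)\le\alpha,\ n_j^a\ge1+L_a^2r_j^2/\alpha^2\}.
\]
Each set is an interval, since $B_a(\cdot)$ is nondecreasing and $n_j^a$ is linear in $r_j$.
We can thus partition $\{0,\ldots,J-1\}$ into at most $2M$ blocks of consecutive levels, each contained in one of the sets.

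On a block $\{i,\ldots,k\}$ with source $a$, let $\Pc_j$ average $\lceil w_jn_j^a\rceil$ observations, where
\[
w_j:=2^{(i-j)/2}+2^{(j-k)/2}.
\]
Since $n_j^a=2^{j-i}n_i^a\ge2^{j-i}$, we have $w_jn_j^a\ge1$.
By \eqref{eq:cost}, the block costs at most $16\Psi\sum_jw_j\le C\Psi$.

The conditional variance of $\Pc_j$ is at most $\alpha^22^{(i-j)/2}$ for a set of the first kind, and at most $\alpha^22^{(j-k)/2}$ for a set of the second kind.
The standard deviations therefore sum to $\Oc(\alpha)$ over the block.

In the chain $t,t^-,\ldots,0$, the links with levels in this block are consecutive.
Together they join two iterates fewer than $2^{k+1}$ steps apart, hence at distance at most $r_k$.
Their biases telescope to the difference of the bias of source $a$ at these two points.
This difference has norm at most $2B_a(r_k)\le2\alpha$.

Summing over the blocks gives cost $CM\Psi$ and $\E\norm{v_t-\nabla f(x_t)}\le CM\alpha$.
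Take $\alpha=\eps/(CM)$ with a large enough $C$, and apply \eqref{eq:descent}.
\hfill$\square$

\subsection{The proof of Corollary~\ref{co:product}: The product law}
Let $\alpha$ be a fixed constant multiple of $\eps$, and write $r=P\alpha/L$.
For any costs,
\begin{equation}\label{eq:two}
\Psi(\alpha)\asymp\sup_{1\le P\le\infty}(1+T/P)\min\{c_uV,\;c_sP^2\}.
\end{equation}

Suppose the budgets $(N_u,N_s)$ suffice.
Then $N_u\ge1$, because $\Psi=\infty$ for source $s$ alone.
Put $Q:=T+N_s$ and $W:=N_u+Q$, and choose $c_u:=W/N_u$ and $c_s:=W/Q$.
The total cost is at most $2W$, so Theorem~\ref{th:separate} bounds \eqref{eq:two} by $CW$.
Taking $P=\infty$ gives $N_u\ge cV$.
For finite $P\ge1$ we obtain
\[
\min\Big\{\frac{TV}{PN_u},\frac{TP}{Q}\Big\}\le C_3
\]
with $C_3\ge1$.
At $P=2C_3Q/T$ the second entry exceeds $C_3$, so $N_u\ge T^2V/(2C_3^2Q)$.

Conversely, let $Q\ge T$, $U:=V(1+T^2/Q)$ and $W:=U+Q$.
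Choose $c_u:=W/U$ and $c_s:=W/Q$.
In \eqref{eq:two}, use the first entry for $P\ge\min\{T,Q/T\}$ and the second entry otherwise.
This gives $\Psi(\alpha)\le CW$.
By Theorem~\ref{th:separate}, $C_4U$ calls to $u$ and $C_4Q$ calls to $s$ suffice.
If $N_s\ge C_4T$, take $Q=N_s/C_4$.
Otherwise apply Theorem~\ref{th:separate} to source $u$ alone, which needs $\Oc(TV)$ calls.
\hfill$\square$

\subsection{The proof of Corollary~\ref{co:ladder}: Multilevel oracles}
Let $\varrho:=1$ in case (a) and $\varrho:=\min\{1,r\}$ in case (b).
The set $\Zc_r$ consists of the error laws that obey the stated variance bounds and whose level-$\ell$ columns have a common mean of norm at most $2^{-\ell}\varrho$.
These sets satisfy Assumption~\ref{as:model}.

For the upper bounds, let $r\ge\alpha$ and use multilevel Monte Carlo \cite{giles}.
Let $k$ be the least level with $2^{-k}\varrho\le\alpha/2$.
It exists for the value $\alpha=\eps/(CJ)$ that we need, and $2^k\le4\varrho/\alpha$.
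Add the sample mean of level $0$ and the sample means of the differences at levels $1,\ldots,k$, using $\lceil C\alpha^{-2}2^{\kappa k/2}2^{-(\gamma+\nu)\ell/2}\rceil$ observations of source $\ell$.
For a large enough $C$ the variance is at most $\alpha^2/12$.
Chebyshev's inequality and $\nu\le2$ give
\[
m(r,\alpha)\le C\big(\alpha^{-2}2^{\kappa k}+2^{\gamma k}\big)\le C\alpha^{-2}(\varrho/\alpha)^\kappa .
\]
Theorem~\ref{th:main}(a) now yields the upper bounds in (a) and (b).

For the lower bounds, let $\alpha=C_0\eps$ and let $k$ be the least level with $2^{-k}\varrho<2\alpha$.
Take $\theta$ as in Lemma~\ref{le:erase}.
All estimates of levels below $k$ are zero.
Source $k$ estimates level $k$ by $\theta^{[p]}$ with $1/p=1+2^{-\nu k}/(4\alpha^2)$.
Each higher source returns two identical columns $\theta^{[p']}$ with $1/p'=1+1/(4\alpha^2)$.
These errors lie in $\Zc_r$.
Lemma~\ref{le:erase} applies with $b=2^{\kappa k}/(8\alpha^2)\ge c\eps^{-2}(\varrho/\eps)^\kappa$.
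Theorem~\ref{th:lower} at $r=\eps$ and at $r=1$ proves the lower bounds.

For (c), apply Theorem~\ref{th:separate} with $c_\ell=2^\ell$, $B_\ell=\delta_\ell=2^{-\ell}$, $\sigma_\ell=1$ and $L_\ell=\infty$.
Writing $r=P\alpha$, we find
\[
\Psi(\alpha)\asymp\alpha^{-4}\lambda,\qquad
\lambda:=\sup_{1\le P\le1/\alpha}\ \min\{2^\ell/P:\ \ell\text{ available},\ 2^\ell\ge P\}.
\]
Always $\lambda\ge1$, and the first $\Oc(\log(1/\eps))$ levels give $\lambda\le2$.
If only $M$ levels are available, the $M$ intervals $[2^\ell/\lambda,2^\ell]$ must cover $[1,1/\alpha]$.
This forces $\lambda\ge\alpha^{-1/M}$.
\hfill$\square$

\subsection{The proof of Corollary~\ref{co:sum}: Finite sums}
Treat component $i$ as the deterministic source $G_i:=(\bar L/L_i)\nabla f_i$.
The identity $\nabla f=\frac1n\sum_i\nabla f_i$ becomes $\sum_iL_iE_i=0$.
For $\omega>0$, let $\Zc_r^\omega$ consist of the deterministic tuples with $\sum_iL_iZ_i=0$ and $\norm{Z_i}\le\omega r$.
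These sets satisfy Assumption~\ref{as:model}.
Calls and single gradient evaluations differ by at most a factor of two.

\paragraph{Upper bound.}
Every finite sum in the corollary satisfies Assumption~\ref{as:instance} with $L=\bar L$ and $\omega=2\bar L$.
Let $\Pc_J$ read all $n$ gradients at $x_0$.

At a scale $r=r_j$ with $\norm\theta\le\bar Lr$, the observations $g_i=\theta+Z_i$ have norm at most $3\bar Lr$, and $\theta=\sum_iL_ig_i/(n\bar L)$.
Read the first $k$ observations, or all of them if $k\ge n$.
Estimate the rest of the sum from $k$ independent indices drawn with probabilities proportional to $L_i$.
Since $\frac1n\sum_{i>k}L_i\le2\Lambda/\sqrt k$, this unbiased estimate has standard deviation at most $6\Lambda r/k$.

Take $k=\lceil48J\Lambda r_j/\eps\rceil$, so that $\eps_j\le\eps/(8J)$.
As $\bar L\le3\Lambda$, rounding changes $k$ by at most a factor of two.
Theorem~\ref{th:upper} gives the cost $n+CJ^2\Lambda\Delta/\eps^2$.

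\paragraph{Lower bound.}
Take $L=\omega=\bar L/2$.
In this model each $G_i$ is $\bar L$-Lipschitz, and in Theorem~\ref{th:lower} it is a gradient field.
The hard instances are therefore finite sums with $L_i$-smooth components.

Fix $k\le n$, and let $\alpha=C_0\eps$ and $\varrho:=2\alpha n/\sqrt k$.
Let $h_1,\ldots,h_k$ be independent and uniform on the sphere of radius $\varrho$ in $\R^d$, and let $h_i=0$ for $i>k$.
Set $\theta:=\frac1n\sum_ih_i$, and let source $i$ return $(\bar L/L_i)h_i$.
Then $\sum_iL_iZ_i=0$.
Since $kL_k\le n\bar L$, we also have $\norm{Z_i}\le2\varrho\bar L/L_k$.
This is an instance at the scale
\[
r=\frac{4\varrho}{L_k}=\frac{8\alpha n}{\sqrt k\,L_k}\ge\frac{\eps}{L}.
\]

After at most $k/2$ calls, at least $k/2$ of the vectors $h_1,\ldots,h_k$ are unread.
Given the transcript, they are still independent and uniform.
Their contribution to $\theta$ has a uniformly random direction, and its norm is at least $(\sqrt2-o(1))\alpha$ with probability $1-o(1)$ as $d\to\infty$.
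Hence each of the at most $k+2$ guesses misses $\theta$ by more than $\alpha$ with probability $1-o(1)$.
Also $\norm\theta\to2\alpha$ in probability.

Conditioning on $\norm\theta\le60\alpha$ thus gives an $(\alpha,k/2)$-hard prior for large $d$.
Theorem~\ref{th:lower} yields
\[
N(\eps)\ge c\Big(k+\frac{k^{3/2}L_k\Delta}{n\eps^2}\Big).
\]
Apply this with $k=n$ and with the $k$ that attains $\Lambda$.
\hfill$\square$

\end{document}
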